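\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\diag}{diag}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\avg}[1]{\langle #1\rangle_T}

\begin{document}

\title{Cycles and the Convexity \\ of the Basic Reproduction Number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The basic reproduction number $R_0$ of a compartmental epidemic model is the infimum of a geometric program, which makes resource allocation tractable when the rates are posynomials. This paper removes the restriction to posynomials. We express $R_0$ as the attained minimum of a program in which infection and transition rates appear only through their geometric means along cycles. For arbitrary continuous dependence on the resources, this yields a convex program that determines $R_0$ up to an explicit factor $\Gamma$, computed one cycle at a time. The factor is sharp in three senses. It is the worst-case failure of quasiconvexity of $R_0$, the largest advantage of time-varying over constant allocations, and the threshold between polynomial-time and NP-hard approximation. In particular, allocation is a convex problem for all baseline rates if and only if every cycle mean is convex. This criterion contains the posynomial case and the convexity theorems of Kingman, Cohen, and Friedland.
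\end{abstract}

\section{Introduction}

An intervention against an epidemic is commonly judged by its effect on the basic reproduction number $R_0$. Smith and Bullo \cite{SB} showed how to optimize this effect. For linearized dynamics $\dot x=(F+V)x$, their main theorem states that $R_0$ is the infimum of all $r>0$ for which $F+rV$ is Hurwitz, and that
\begin{equation}\label{eq:gp}
R_0=\inf_{r>0,\;w>0}\{r : (F+rV)w\le 0\}.
\end{equation}
If the exit rates are monomials in the resources, and the remaining rates, costs, and constraints are posynomials, then \eqref{eq:gp} turns resource allocation into a geometric program. Many interventions do not have this form. For example, a vaccine bought by the dose lowers transmission linearly in the amount spent. Moreover, the infimum in \eqref{eq:gp} need not be attained.

The literature offers two main routes to convexity. The \emph{logarithmic route} begins with Kingman's theorem that log-convex entries give a log-convex spectral radius \cite{Kingman}. It underlies geometric programming for epidemics and positive systems \cite{SB,Preciado,Ogura}, including recent work on local reproduction numbers \cite{Caiza}. The \emph{linear route} keeps the original coordinates and asks for special structure. The dominant eigenvalue is convex in the diagonal entries \cite{Cohen}, also in combination with log-convex entries \cite{Nussbaum} or with a common dispersal rate \cite{Altenberg}. The reproduction number is convex in vaccine coverage if the next-generation matrix is the inverse of an M-matrix \cite{Friedland}, or is diagonally symmetrizable with non-negative spectrum \cite{DDZ}. Separately, characterizations like those of \cite{SB} are available for periodic and infinite-dimensional models \cite{WZ,Thieme,Lin}.

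These convexity results are sufficient conditions for particular kinds of resource dependence. They do not say which kinds lead to convex problems in general, or how well the other problems can be solved. We answer both questions, uniformly over the baseline rates of the model.

\paragraph*{Contributions}
We replace the vector $w$ in \eqref{eq:gp} by variables on the edges of the model's graph. This has three consequences:
\begin{enumerate}
\item We obtain a characterization of $R_0$ that is always attained (Theorem~\ref{thm:char}). It gives a convex program for \emph{every} continuous resource dependence, which is accurate up to an explicit factor $\Gamma$, even in comparison with time-varying allocations (Theorem~\ref{thm:convex}). The models of \cite{SB} have $\Gamma=1$.
\item We show that $\Gamma$ is the best possible factor (Theorem~\ref{thm:sharp}). The case $\Gamma=1$ is a necessary and sufficient condition for convexity.
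\item For every fixed finite collection of positive, Lipschitz, computable response functions, we give a polynomial-time algorithm that reaches the factor $\Gamma$ up to any tolerance, and we prove that every smaller factor is NP-hard (Theorem~\ref{thm:complexity}).
\end{enumerate}

\paragraph*{Organization}
Section~\ref{sect:prelim} describes the models and their cycles. Section~\ref{sect:main} contains the characterization (\S\ref{sect:char}), the convex program (\S\ref{sect:alloc}), and the sharpness results (\S\ref{sect:limits}). Section~\ref{sect:examples} evaluates $\Gamma$ in examples. The longer proofs are in the appendices.

\paragraph*{Notation}
Inequalities between vectors or matrices are entrywise, and $\odot$ is the entrywise product. We write $\rho(M)$ for the spectral radius of $M$ and $\alpha(M)$ for the largest real part of an eigenvalue. We call $M$ \emph{Hurwitz} if $\alpha(M)<0$, and \emph{Metzler} if it is non-negative off the diagonal. We set $\inf\emptyset=\infty$ and $0^0=1$.

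\section{Preliminaries}\label{sect:prelim}

\subsection{Compartmental Epidemic Models}

Near a disease-free equilibrium, the $n$ infected compartments of the general model in \cite{vdDW} obey
\begin{equation}\label{eq:linear}
\dot x=(F+V)x,\qquad V=V_{od}-\diag(d).
\end{equation}
Here $F\ge0$ holds the rates of new infection, $V_{od}\ge 0$ has zero diagonal and holds the transition rates, and $d>0$ is the vector of \emph{exit rates}.

We use the following parts of Perron--Frobenius theory. On Metzler matrices, $\alpha$ is continuous and non-decreasing in each entry. It equals the maximum of $\alpha(M_I)$ over the irreducible diagonal blocks $M_I$ of $M$. Each such block has positive left and right eigenvectors for the eigenvalue $\alpha(M_I)$.

\subsection{Basic Reproduction Numbers}

For Hurwitz $V$, the basic reproduction number is $\rho(FV^{-1})$. We need its threshold property with a non-strict inequality.

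\begin{lemma}[Closed Threshold]\label{lem:threshold}
If $V$ is Hurwitz and $r>0$, then $\rho(FV^{-1})\le r$ if and only if $\alpha(F/r+V)\le0$.
\end{lemma}

\begin{proof}
By \cite[Lemma 3]{SB}, if $H$ is Metzler and Hurwitz, then $F/r+H$ is Hurwitz exactly when $\rho(FH^{-1})<r$. If $\rho(FV^{-1})\le r$, then $F/r'+V$ is Hurwitz for all $r'>r$, and we let $r'\to r$. If $\alpha(F/r+V)\le0$, then $\rho(F(V-\epsilon I)^{-1})<r$ for all $\epsilon>0$, and we let $\epsilon\to0$.
\end{proof}

The next definition therefore extends the usual one to all Metzler $V$.

\begin{definition}
The \emph{basic reproduction number} of \eqref{eq:linear} is $R_0=\inf\{r>0:\alpha(F/r+V)\le0\}$. If $F$ and $V$ are bounded measurable functions of time, then $R_0$ is the infimum of all $r>0$ such that every solution of
\begin{equation}\label{eq:tv}
\dot x=(F(t)/r+V(t))x
\end{equation}
satisfies $\limsup_{t\to\infty}t^{-1}\log\|x(t)\|\le0$.
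\end{definition}

For the periodic models of \cite{WZ}, this agrees with the reproduction number defined there. For constant models, continuity and monotonicity of $\alpha$ give
\begin{equation}\label{eq:threshold}
R_0\le r\iff\alpha(F/r+V)\le0,\qquad r>0.
\end{equation}

\subsection{Cycles and Circulations}

The \emph{graph} of the model has nodes $1,\dots,n$, an \emph{infection edge} $j\to i$ with rate $F_{ij}$, and, for $i\ne j$, a \emph{transition edge} $j\to i$ with rate $V_{ij}$. Edges whose rate is always zero may be omitted. Let $E$ be the edge set and $a\in\real^E_{\ge0}$ the vector of rates. Let $a^r$ be obtained from $a$ by dividing the infection rates by $r$.

A \emph{cycle} is a directed cycle without repeated nodes, possibly a loop. Let $\cC_k$ be the set of cycles with at most $k$ edges. For a cycle $C$, let $\nu_C\in[0,1]$ be the fraction of its edges that are infection edges. The \emph{cycle mean} of $z\in\real^E_{\ge0}$ is
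\[
m_C(z)=\Big(\prod_{e\in C}z_e\Big)^{1/|C|}.
\]
It is continuous and concave in $z$, and $m_C(a^r)=r^{-\nu_C}m_C(a)$.

A \emph{circulation} is a vector $\phi\in\real^E_{\ge0}$ whose inflow and outflow agree at each node. Every circulation is a non-negative combination of indicator vectors of cycles. Sometimes short cycles suffice.

\begin{definition}[Order]
A model has \emph{order at most $k$} if the following holds for all $r>0$ and $u,w\in\real^n_{\ge0}$: whenever the numbers $\phi_e=u_ia^r_ew_j$, for $e:j\to i$, form a circulation, this circulation is a non-negative combination of cycles in $\cC_k$.
\end{definition}

Every model has order at most $n$, so all results below hold without restriction for $k=n$. Smaller $k$ gives smaller programs, and it is available for many dense networks.

\begin{lemma}[Models of Small Order]\label{lem:order}
Let $V_{od}=0$ and $F=D_1SD_2$, where $S\ge0$ and $D_1,D_2\ge0$ are diagonal.
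\begin{enumerate}
\item If $S$ is symmetric, then the order is at most $2$.
\item If all entries of $S$ lie in $[1,\kappa]$, then the order is at most $\lceil2\kappa^2\rceil$.
\end{enumerate}
\end{lemma}

\noindent
The proof is in Appendix~\ref{app:order}.

\subsection{Convex Envelopes}

Let $\mu$ be continuous on a compact convex subset $\Theta$ of a Euclidean space. Its \emph{convex envelope} is
\begin{equation}\label{eq:envelope}
\check\mu(\theta)=\min\Big\{\sum_sp_s\mu(\theta^s):\sum_sp_s\theta^s=\theta\Big\},
\end{equation}
where the minimum is over finite convex combinations of points of $\Theta$. The envelope is the lower boundary of the convex hull of the graph of $\mu$, and this hull is compact. Hence $\check\mu$ is lower semicontinuous, and it is the largest convex function below $\mu$.

\section{Optimization Framework for $R_0$}\label{sect:main}

\subsection{Cycle Program for $R_0$}\label{sect:char}

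Our variables divide the exit rate of each compartment among its incoming edges. They range over the polytope
\[
Z(d)=\Big\{z\in\real^E_{\ge0}:\sum_{e\text{ into }i}z_e\le d_i\ \text{ for all }i\Big\}.
\]

\begin{theorem}[Cycle Characterization of $R_0$]\label{thm:char}
Let \eqref{eq:linear} have order at most $k$, and let $r\ge0$. Then $R_0\le r$ if and only if some $z\in Z(d)$ satisfies
\begin{equation}\label{eq:cycle}
m_C(a)\le r^{\nu_C}m_C(z)\qquad\text{for all }C\in\cC_k.
\end{equation}
In particular, if $V$ is Hurwitz, then
\[
\rho(FV^{-1})=\min_{r\ge0,\;z\in Z(d)}\{r:\eqref{eq:cycle}\text{ holds}\},
\]
and the minimum is attained.
\end{theorem}

\begin{proof}
First let $r>0$, and put $M=F/r+V$. Then \eqref{eq:cycle} reads $m_C(a^r)\le m_C(z)$.

Suppose $R_0\le r$, so that $\alpha(M)\le0$. Assemble $w>0$ from positive right eigenvectors of the irreducible blocks $M_I$. For $e:j\to i$, set $z_e=a^r_ew_j/w_i$ if $i$ and $j$ lie in the same block, and $z_e=0$ otherwise. The sum of $z_e$ over the edges into $i\in I$ is $d_i+\alpha(M_I)\le d_i$, so $z\in Z(d)$. A cycle with $m_C(a^r)>0$ lies in one block. The factors $w_j/w_i$ cancel around it, so $m_C(z)=m_C(a^r)$.

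Conversely, let $z\in Z(d)$ satisfy \eqref{eq:cycle}. Choose a block with $\alpha(M_I)=\alpha(M)$. Let $u$ and $w$ be its positive left and right eigenvectors, extended by zero, and put $\phi_e=u_ia^r_ew_j$ for $e:j\to i$. The inflow and the outflow of $\phi$ at node $i$ both equal $u_iw_i(d_i+\alpha(M))$. So $\phi$ is a combination of cycles $C\in\cC_k$ with weights $\lambda_C>0$.

On edges with $\phi_e>0$, define $\xi_e=z_ew_i/(a^r_ew_j)$. By \eqref{eq:cycle}, the product of $\xi_e$ around each of these cycles is at least one. The AM--GM inequality then gives $\sum_{e\in C}\xi_e\ge|C|$. Since $\phi_e\xi_e=u_iw_iz_e$,
\begin{align*}
\sum_iu_iw_id_i&\ge\sum_{e:\,\phi_e>0}\phi_e\xi_e=\sum_C\lambda_C\sum_{e\in C}\xi_e\\
&\ge\sum_C\lambda_C|C|=\sum_iu_iw_i(d_i+\alpha(M)).
\end{align*}
Thus $\alpha(M)\le0$, and $R_0\le r$.

Finally, $Z(d)$ is compact, so \eqref{eq:cycle} is feasible for $r=0$ exactly when it is feasible for all $r>0$. By the above, this means $R_0=0$.
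\end{proof}

\begin{remark}[Relation to the Geometric Program]
A feasible pair $(r,w)$ in \eqref{eq:gp} gives the feasible point $z_e=a^r_ew_j/w_i$ in \eqref{eq:cycle}. The correspondence between diagonal scalings and cycle products is classical \cite{FP,ES}, as are bounds on the spectral radius by the largest cycle mean \cite{Friedland86}. For irreducible models and $k=n$, Theorem~\ref{thm:char} can also be derived from that correspondence. The observation on which this paper rests is that the right side of \eqref{eq:cycle} is \emph{concave in $z$}, so that no logarithmic change of variables is needed.
\end{remark}

\begin{remark}[Degenerate Cases]
For $F=\left[\begin{smallmatrix}0&0\\1&1\end{smallmatrix}\right]$ and $V=-I$, the infimum $R_0=1$ in \eqref{eq:gp} is not attained \cite[Remark 1]{SB}. The only cycle is the loop at node $2$. Taking $z=1$ on the loop and $z=0$ on the other edge satisfies \eqref{eq:cycle} with $r=1$.
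\end{remark}

\subsection{Optimal Resource Allocation}\label{sect:alloc}

Now let the rates depend on a vector of resources $\theta$. An \emph{allocation} is a pair $y=(\theta,d)$, and its reproduction number is $R_0(y)$.

\begin{assumption}[Resource Dependence]\label{ass:main}
The rates $a_e(\theta)\ge0$ are continuous on a compact convex set $\Theta$. The model has order at most $k$ for all $\theta\in\Theta$, which is automatic for $k=n$. The admissible allocations form a compact convex set $\cP\subset\Theta\times\real^n_{>0}$, and the cost $c$ is continuous and convex on $\cP$.
\end{assumption}

The set $\cP$ contains any budget constraints. It may also fix $d$, or tie $d$ to $\theta$ by affine equations. A \emph{schedule} is a measurable map $y(\cdot):[0,\infty)\to\cP$, and $R_0(y(\cdot))$ is the reproduction number of the resulting time-varying model.

Write $\mu_C(\theta)=m_C(a(\theta))$. The following constant measures how far these functions are from being convex.

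\begin{definition}[Cycle Defect]
The \emph{defect} $\Gamma\in[1,\infty]$ is the smallest $\gamma\ge1$ such that
\begin{equation}\label{eq:defect}
\mu_C(\theta)\le\gamma^{\nu_C}\check\mu_C(\theta)\quad\text{for all }C\in\cC_k,\ \theta\in\Theta,
\end{equation}
or $\infty$ if there is no such $\gamma$.
\end{definition}

Thus $\Gamma=1$ exactly when $\mu_C$ is convex for all $C\in\cC_k$. Multiplying the rates by positive constants does not affect \eqref{eq:defect}.

\begin{problem}[Cycle Program]\label{prob}
Given a target $r>0$:
\[
\begin{array}{rl}
\text{minimize}:&c(\theta,d)\\
\text{variables}:&(\theta,d)\in\cP,\ z\in Z(d)\\
\text{subject to}:&\check\mu_C(\theta)\le r^{\nu_C}m_C(z),\quad C\in\cC_k
\end{array}
\]
\end{problem}

Each cycle constraint bounds a lower semicontinuous convex function by a continuous concave one. Problem~\ref{prob} is therefore a convex program with a compact feasible set. Let $\cQ(r)$ be the set of allocations that are feasible for some $z$, and let $\cS(r)=\{y\in\cP:R_0(y)\le r\}$. Our main result compares these two sets.

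\begin{theorem}[Convex Characterization of $R_0$]\label{thm:convex}
Under Assumption~\ref{ass:main}, the following hold for all $r>0$:
\begin{enumerate}
\item \emph{Constant allocations}: $\cQ(r)$ is compact and convex, and
\[
\cS(r)\subseteq\cQ(r)\subseteq\cS(\Gamma r).
\]
\item \emph{Schedules}: if $R_0(y(\cdot))\le r$, then $\cQ(r)$ contains every limit point of $\frac1T\int_0^Ty(t)\,dt$ as $T\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
The set $\cQ(r)$ is a projection of a compact convex set. The first inclusion follows from Theorem~\ref{thm:char} and $\check\mu_C\le\mu_C$. For the second we may assume $\Gamma<\infty$. A feasible point of Problem~\ref{prob} satisfies $\mu_C(\theta)\le(\Gamma r)^{\nu_C}m_C(z)$ by \eqref{eq:defect}, so Theorem~\ref{thm:char} gives $R_0\le\Gamma r$.

For statement 2, write $\avg{\cdot}$ for the average over $[0,T]$, and let $\bar y$ be a limit point of $\avg y$. Take any $r'>0$ for which the solutions of \eqref{eq:tv}, with $r'$ in place of $r$, have non-positive growth rate. Let $x(t)$ be the solution with $x_i(0)=1$ for all $i$. It stays positive because the system is Metzler. For $e:j\to i$, put $z_e(t)=a^{r'}_e(\theta(t))x_j(t)/x_i(t)$. Integrating $\dot x_i/x_i$ gives
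\begin{equation}\label{eq:avg1}
\sum_{e\text{ into }i}\avg{z_e}=\avg{d_i}+\frac{\log x_i(T)}{T}.
\end{equation}
The factors $x_j/x_i$ cancel around a cycle, so $(r')^{\nu_C}m_C(z(t))=\mu_C(\theta(t))$. By Jensen's inequality,
\begin{equation}\label{eq:avg2}
(r')^{\nu_C}m_C(\avg z)\ge\avg{\mu_C(\theta)}\ge\check\mu_C(\avg\theta).
\end{equation}
The last term of \eqref{eq:avg1} has non-positive limit superior, so $\avg z$ is bounded as $T\to\infty$. Pass to a sequence of times along which $\avg y\to\bar y$ and $\avg z$ converges. Then \eqref{eq:avg1}, \eqref{eq:avg2}, and lower semicontinuity give $\bar y\in\cQ(r')$.

The infimum of such $r'$ is at most $r$. The constraints of Problem~\ref{prob} weaken as $r$ grows, they are continuous in $(r,z)$, and $z$ ranges over a compact set. Hence $\bar y\in\cQ(r)$.
\end{proof}

Theorem~\ref{thm:convex} covers both allocation problems of \cite{SB}. In the \emph{$R_0$-constrained} problem, a minimizer of Problem~\ref{prob} has $R_0\le\Gamma r$. By Jensen's inequality, its cost is at most the long-run average cost of any schedule with $R_0\le r$. In the \emph{budget-constrained} problem, bisection finds $r^*=\inf\{r:\cQ(r)\ne\emptyset\}$. No schedule has $R_0<r^*$, and by compactness some constant allocation has $R_0\le\Gamma r^*$ when $\Gamma$ is finite. If $\Gamma=1$, both problems are solved exactly, without the tolerance and the closures in \cite[Theorem 2]{SB}.

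\begin{remark}[Averaging]
Averaging logarithmic derivatives is a known way to bound growth rates from below \cite{HSV,CGP}. The bound in \cite{CGP} replaces each off-diagonal rate by its geometric time average, and hence replaces $\mu_C$ by its geometric time average when $|C|\ge2$. Inequality \eqref{eq:avg2} retains the arithmetic average of $\mu_C$, which is at least as large and can remain positive when transmission stops for part of the year.
\end{remark}

\subsection{Limits of Convex Optimization}\label{sect:limits}

We next show that the factor $\Gamma$ comes from $R_0$ itself and not from our choice of program. A \emph{rescaling} of the model has rates $b_ea_e(\theta)$, with constant baseline factors $b_e\ge0$, and is required to have order at most $k$.

\begin{theorem}[Sharpness]\label{thm:sharp}
Under Assumption~\ref{ass:main}, the following are equivalent for each $\gamma\in[1,\infty)$:
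\begin{enumerate}
\item $\Gamma\le\gamma$;
\item for every rescaling and every $\cP$, all finite convex combinations of allocations satisfy
\[
R_0\Big(\sum_sp_sy^s\Big)\le\gamma\max_sR_0(y^s);
\]
\item for every rescaling and every $\cP$, each periodic schedule with average $\bar y$ satisfies $R_0(\bar y)\le\gamma R_0(y(\cdot))$.
\end{enumerate}
\end{theorem}

\begin{proof}
A rescaling has defect at most $\Gamma$. So statement 1 implies statements 2 and 3 by Theorem~\ref{thm:convex}.

Suppose $\Gamma>\gamma$. Then $\mu_C(\bar\theta)>\gamma^{\nu_C}\check\mu_C(\bar\theta)$ for some $C\in\cC_k$ and $\bar\theta\in\Theta$. By \eqref{eq:envelope}, there is a finite convex combination $(\bar\theta,\bar\delta)=\sum_sp_s(\theta^s,\delta^s)$, with all $p_s>0$ and scalars $\delta^s$, such that
\begin{equation}\label{eq:witness}
\mu_C(\theta^s)<\delta^s\ \text{ for all }s,\qquad\mu_C(\bar\theta)>\gamma^{\nu_C}\bar\delta.
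\end{equation}
Take $b_e=1$ on $C$ and $b_e=0$ elsewhere. This model has order at most $|C|\le k$. If all its exit rates equal $\delta$, then
\begin{equation}\label{eq:single}
\alpha(F/r+V)=r^{-\nu_C}\mu_C(\theta)-\delta.
\end{equation}
Let $y^s$ be the allocation with resources $\theta^s$ and all exit rates equal to $\delta^s$, and let $\cP$ be the convex hull of these allocations. By \eqref{eq:witness} and \eqref{eq:single}, the matrix $M_s=F+V$ at $y^s$ is Hurwitz, so $R_0(y^s)\le1$. By the same relations and \eqref{eq:threshold}, the average $\bar y=\sum_sp_sy^s$ has $R_0(\bar y)>\gamma$. So statement 2 fails.

Now hold each $y^s$ in turn for time $p_sT$, and repeat. For large $T$, every matrix $e^{p_sTM_s}$ has norm less than one. This periodic schedule has $R_0\le1$ and average $\bar y$, so statement 3 fails too.
\end{proof}

Since the inequalities in \eqref{eq:witness} are strict, for $k=n$ it is enough to consider strictly positive $b_e$. The case $\gamma=1$ gives a statement about matrices alone.

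\begin{corollary}[Convexity Criterion]\label{cor}
Let $A(\theta)\ge0$ be a square matrix that is continuous on $\Theta$. Then $\rho(B\odot A(\theta))$ is convex in $\theta$ for every $B\ge0$ if and only if every cycle mean of $A(\theta)$ is convex in $\theta$.
\end{corollary}

\begin{proof}
Take $F=B\odot A(\theta)$ and $V=-\delta I$, so that $R_0=\rho(F)/\delta$. If the cycle means are convex, then Theorem~\ref{thm:sharp} shows that $\{(\theta,\delta):\delta>0,\ \rho(F)\le\delta\}$ is convex, so $\rho(F)$ is convex. Conversely, if $B$ is the adjacency matrix of a cycle, then $\rho(F)$ is the mean of that cycle.
\end{proof}

Could some other efficient method achieve a factor below $\Gamma$? To pose this question, fix a finite \emph{library} $\cL$ of positive Lipschitz functions on a cube $[0,1]^q$, each computable to any precision in polynomial time. In an \emph{$\cL$-model}, the resource vector consists of any number of blocks $\theta_l\in[0,1]^q$. Each edge has a rate $b_e\varphi_e(\theta_{l(e)})$, where $b_e>0$ is rational and $\varphi_e\in\cL$. The graph is arbitrary, and edges may share blocks.

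An \emph{instance} consists of an $\cL$-model, a bound $k$ on its order, a polytope $\cP$ given by rational inequalities, and a rational $r>0$. It is \emph{feasible} if $\cS(r)\ne\emptyset$. A \emph{$(\gamma,\tau)$-solution} is a point $(\theta,d)\in\cP$ with
\[
R_0(\theta,(1+\tau)d)\le\gamma r.
\]
Here $\tau$ is a numerical tolerance. If $V_{od}=0$, the condition is simply $R_0(\theta,d)\le(1+\tau)\gamma r$.

\begin{theorem}[Approximation Threshold]\label{thm:complexity}
For every library $\cL$, the following hold:
\begin{enumerate}
\item Given a feasible instance with defect $\Gamma$ and rationals $\gamma\ge\Gamma$ and $\tau\in(0,1)$, a $(\gamma,\tau)$-solution can be found in time polynomial in the input size and $1/\tau$.
\item Fix any $\cL$-model with defect $\Gamma$, and let $1\le\gamma<\Gamma$. There are $\tau>0$ and $C\in\cC_k$ such that finding a $(\gamma,\tau)$-solution is NP-hard on feasible instances whose model consists of disjoint copies of $C$, each with its own resources. These instances have defect at most $\Gamma$.
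\end{enumerate}
\end{theorem}

\noindent
The proof is in Appendix~\ref{app:complexity}.

\section{Examples}\label{sect:examples}

\subsection{Models Without Defect}

Consider first a model as in \cite{SB}, with resources in a compact subset of the positive orthant. Multiplying $F$ and $V$ on the left by $\diag(d)^{-1}$ preserves $\rho(FV^{-1})$ and makes all exit rates equal to one. The other rates remain posynomials, so they are log-convex in the logarithms of the resources. The cycle means are then log-convex, and $\Gamma=1$ in these coordinates.

Corollary~\ref{cor} applies to non-negative matrices with convex diagonal entries and log-convex off-diagonal entries, as in \cite{Cohen,Nussbaum}. It also applies to $\omega A+\diag(\theta)$, as in \cite{Altenberg}, whose cycle means are linear in $(\omega,\theta)$. Kingman's theorem follows because a positive function is log-convex exactly when its product with the exponential of every linear function is convex. If $F=\diag(\theta)$ and $V$ is constant and Hurwitz, then every cycle mean is linear or constant. So $R_0$ is quasiconvex and positively homogeneous in $\theta$, and hence convex. This is Friedland's theorem \cite{Friedland}.

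The criterion also handles several kinds of control at once. Suppose each patch $i$ contains hosts and vectors. Bed nets multiply both host--vector infection rates by $1-v_i$, and vaccination multiplies direct transmission among hosts in the patch by $1-u_i$. Vectors do not travel. Hosts move from $j$ to $i$ at rate $\omega L_{ij}$, where $L$ is an arbitrary directed network and $\omega$ is a controlled level of mobility. The exit rate of hosts in patch $j$ is $\delta_j+\omega\sum_iL_{ij}$, where $\delta_j$ is a controlled recovery rate.

Every cycle is a loop, a host--vector pair, or a tour of hosts. Their means are proportional to $1-u_i$, $1-v_i$, and $\omega$, respectively, so $\Gamma=1$. Problem~\ref{prob} is therefore exact for every convex cost of $(u,v,\omega,\delta)$, and no schedule improves on its solution. Yet the controlled rates are not log-convex, and the exit rates are not monomials.

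\subsection{Vaccines Priced by the Dose}

Let $V_{od}=0$ and $F_{ij}=(1-\epsilon\theta_i)B_{ij}$, where $B\ge0$, $\theta_i\in[0,1]$ is the coverage of group $i$, and $\epsilon\in(0,1)$ is the efficacy of the vaccine. We claim that a cycle of length $\ell$ with positive rates has
\begin{equation}\label{eq:S}
\max_\theta\frac{\mu_C(\theta)}{\check\mu_C(\theta)}=G_\ell:=\max_{j\in\{0,\dots,\ell\}}\frac{1-\epsilon j/\ell}{(1-\epsilon)^{j/\ell}}.
\end{equation}
Up to a constant factor, $\mu_C=\prod_{i=1}^\ell(1-\epsilon\theta_i)^{1/\ell}$. Let $h=1-\frac\epsilon\ell\sum_{i=1}^\ell\theta_i$. The AM--GM inequality gives $\mu_C\le h$. The inequality $h/G_\ell\le\mu_C$ holds at the vertices of the cube, and hence everywhere, because $\mu_C$ is concave. So $\check\mu_C\ge h/G_\ell\ge\mu_C/G_\ell$. Conversely, the point with all coordinates $j/\ell$ has $\mu_C=1-\epsilon j/\ell$, and it is an average of vertices with $\mu_C=(1-\epsilon)^{j/\ell}$. This proves \eqref{eq:S}.

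On every network, therefore,
\[
\Gamma\le\max_{0\le t\le1}\frac{1-\epsilon t}{(1-\epsilon)^{t}}.
\]
This is less than $1.062$ for $\epsilon=0.5$ and less than $1.86$ for $\epsilon=0.9$. If $B$ is symmetric up to diagonal factors, Lemma~\ref{lem:order} allows $k=2$. Problem~\ref{prob} then has $O(n^2)$ cycle constraints, and
\[
\Gamma\le\frac{2-\epsilon}{2\sqrt{1-\epsilon}}.
\]
These bounds hold when vaccines and recovery rates are optimized together, and they do not depend on $n$.

\section{Conclusion}

We have characterized $R_0$ through the cycles of a compartmental model, and used this to extend convex optimization of $R_0$ from posynomial rates to arbitrary continuous rates. A single constant, read off from individual cycles, gives the accuracy of the convex program, the greatest possible benefit of varying an intervention in time, and the limit of efficient approximation.

The sharpness results concern the worst case over baseline rates, with the exit rates among the decision variables. A particular network can behave better. For example, the convexity theorem of \cite{DDZ} uses the spectrum of a given matrix and does not follow from our criterion. Our hard instances also use many linear constraints, and we have not determined the approximation threshold under a single budget.

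\appendices

\section{Proof of Lemma \ref{lem:order}}\label{app:order}

The circulations in question have the form $\phi_{ij}=x_iS_{ij}y_j$ on the edge $j\to i$, with $x,y\ge0$. We may assume that their total mass is one.

Let $S$ be symmetric. A node that carries flow has both inflow and outflow, so $x_i,y_i>0$. On such nodes put $h_i=\log(x_i/y_i)$. Flow conservation gives
\begin{align*}
0&=\sum_{i,j}(\phi_{ij}-\phi_{ji})(h_i-h_j)\\
&=\sum_{i,j}S_{ij}y_iy_j(e^{h_i}-e^{h_j})(h_i-h_j).
\end{align*}
Every term is non-negative, so every term vanishes. Hence $\phi_{ij}=\phi_{ji}$, and $\phi$ is a combination of loops and two-cycles.

Now let $1\le S_{ij}\le\kappa$ and $k=\lceil2\kappa^2\rceil$. The case $\kappa=1$ is symmetric, so assume $k\ge3$. Let $\pi$ be the common vector of row and column sums of $\phi$. We have $\pi_i\le\kappa x_i\|y\|_1$, $\pi_j\le\kappa y_j\|x\|_1$, and $\|x\|_1\|y\|_1\le1$. Thus $\pi_i\pi_j\le\kappa^2\phi_{ij}$, and
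\[
\psi_{ij}=\frac{k\phi_{ij}-2\pi_i\pi_j}{k-2}
\]
is non-negative with row and column sums $\pi$. Let $X_0,\dots,X_{k-2}$ be a stationary Markov chain with $\Pr(X_t=j,X_{t+1}=i)=\psi_{ij}$, and let $Y$ be independent with law $\pi$. The closed walk $X_0,\dots,X_{k-2},Y,X_0$ has $k$ edges, and its expected number of steps from $j$ to $i$ is $(k-2)\psi_{ij}+2\pi_i\pi_j=k\phi_{ij}$. Each such walk splits into cycles of length at most $k$, so $\phi$ does too. \hfill$\square$

\section{Proof of Theorem \ref{thm:complexity}}\label{app:complexity}

\subsection{The Algorithm}

We use the following consequence of the ellipsoid method \cite[Ch.~6]{GLS}. Suppose a polyhedron is defined by inequalities of polynomial bit size and is given by a separation oracle. Then, in oracle-polynomial time, one can find a point in it if it is nonempty. If it is pointed, one can also find a vertex maximizing any linear function that is bounded above on it. As in the round-or-cut technique of \cite{CFLP}, our oracle will stop early if it meets an acceptable solution.

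Choose $\beta=1+1/N$, with an integer $N=O(1/\tau)$, such that $\beta^8\le1+\tau$. Let $d_{\min}$ and $d_{\max}$ be the smallest and largest exit rates over $\cP$, and put $z_0=(\beta-1)d_{\min}/|E|$. Write $\mu^r_C=r^{-\nu_C}\mu_C$ and $\check\mu^r_C=r^{-\nu_C}\check\mu_C$.

\emph{Step 1: affine lower bounds on $\mu^r_C$.}
Take a uniform grid on $[0,1]^q$, with $O(1/\tau)$ points per side, such that each library function varies by a factor of at most $\beta$ on each cell. Let $\mathcal G$ be the product grid on $\Theta$. For every edge $e$ and every grid value of its block, compute an integer $j_e$ with $\beta^{j_e}\le a^r_e\le\beta^{j_e+2}$. These integers have polynomial magnitude. For a cycle $C$ and $g\in\mathcal G$, define
\[
J_C(g)=\sum_{e\in C}j_e(g),\qquad\tilde\mu_C(g)=\beta^{\lfloor J_C(g)/|C|\rfloor-1}.
\]
Then $\beta^{-4}\mu^r_C\le\tilde\mu_C\le\beta^{-1}\mu^r_C$ on $\mathcal G$.

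Let $H_C$ be the polyhedron of affine functions $h$ with $h\le\tilde\mu_C$ on $\mathcal G$. It is pointed, since $\mathcal G$ affinely spans the resource space. Each $\theta\in\Theta$ is a convex combination of the corners $g$ of its cell, where $\mu^r_C(g)\le\beta\mu^r_C(\theta)$. Therefore
\begin{equation}\label{eq:h1}
h(\theta)\le\mu^r_C(\theta)\qquad\text{for all }h\in H_C,\ \theta\in\Theta.
\end{equation}
By linear programming duality, $\max_{h\in H_C}h(\theta)$ is the least average of $\tilde\mu_C$ over distributions on $\mathcal G$ with mean $\theta$. Hence
\begin{equation}\label{eq:h2}
\max_{h\in H_C}h(\theta)\ge\beta^{-4}\check\mu^r_C(\theta).
\end{equation}
Both $h(g)$ and $J_C(g)$ are sums of terms that each depend on one block. Dynamic programming over the blocks thus finds, for each of the polynomially many values of $J_C$, a grid point with that value which maximizes $h$. This is a polynomial-time separation oracle for $H_C$. So a vertex attaining the maximum in \eqref{eq:h2} can be found in polynomial time. All vertices of $H_C$ have polynomial bit size.

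\emph{Step 2: linear upper bounds on $m_C$.}
For integers $t_e$ with $z_0\le\beta^{t_e}\le\beta(d_{\max}+z_0)$, let $\bar t$ be their average over $e\in C$, and put
\[
L_{C,t}(z)=\frac{\beta^{\lceil\bar t\,\rceil}}{|C|}\sum_{e\in C}\beta^{-t_e}z_e.
\]
The AM--GM inequality gives $L_{C,t}\ge m_C$. Let $K$ be the polytope of all $(\theta,d,z)$ such that $(\theta,d)\in\cP$, $z\in Z(d)$, and
\begin{equation}\label{eq:cut}
h(\theta)\le L_{C,t}(z)
\end{equation}
for all $C\in\cC_k$, all such $t$, and all vertices $h$ of $H_C$. These inequalities have polynomial bit size. Since the instance is feasible, Theorem~\ref{thm:char} and \eqref{eq:h1} show that $K$ is nonempty.

\emph{Step 3: the oracle.}
Given $(\theta,d,z)$, first check that $(\theta,d)\in\cP$ and $z\in Z(d)$, and return a violated inequality if not. Otherwise put $z'_e=z_e+z_0$, and compute rationals $\hat a_e$ with $a^{\gamma r}_e(\theta)\le\hat a_e\le\beta a^{\gamma r}_e(\theta)$. Use the Bellman--Ford recursion to look for a closed walk of at most $k$ edges on which the product of $\beta^7z'_e/\hat a_e$ is less than one.

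If there is none, then $m_C(\beta^7z')\ge m_C(a^{\gamma r}(\theta))$ for all $C\in\cC_k$. Also $\beta^7z'\in Z(\beta^8d)\subseteq Z((1+\tau)d)$, by the choice of $z_0$. By Theorem~\ref{thm:char}, $(\theta,d)$ is a $(\gamma,\tau)$-solution, and we stop.

If there is such a walk, split it into cycles. One of them, $C\in\cC_k$, also has product less than one. Since $\gamma\ge\Gamma$,
\[
\beta^7m_C(z')<m_C(\hat a)\le\beta\mu^{\gamma r}_C(\theta)\le\beta\check\mu^r_C(\theta).
\]
Choose $t_e$ with $\beta^{t_e-1}<z'_e\le\beta^{t_e}$, and let $h$ be a vertex attaining the maximum in \eqref{eq:h2}. Then
\[
L_{C,t}(z)\le\beta^{\bar t+1}\le\beta^2m_C(z')<\beta^{-4}\check\mu^r_C(\theta)\le h(\theta),
\]
and we return this violated inequality \eqref{eq:cut}.

Run the ellipsoid method on $K$ with this routine. Until the routine stops, its answers are those of a valid separation oracle. So, within polynomial time, either it stops or the method produces a point of $K$. Applied to a point of $K$, the routine cannot find a violated inequality, so it stops there. This proves statement 1.

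\subsection{The Reduction}

We reduce from Label Cover. An instance is a bipartite graph with sides $U$ and $W$, together with a map $\pi_{uv}:\Sigma_U\to\Sigma_W$ for each edge $uv$. A labeling assigns an element of $\Sigma_U$ to each $u\in U$ and an element of $\Sigma_W$ to each $v\in W$. It satisfies $uv$ if $\pi_{uv}$ sends the label of $u$ to the label of $v$. For every $\eta>0$, there are finite alphabets for which it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which every labeling satisfies less than an $\eta$ fraction \cite{ALMSS,Raz}; see also \cite[Theorem 3.1]{DGKR}. Our gadget indexes copies of the cycle by functions on $\Sigma_U$, in the manner of long-code reductions such as \cite{AGH}.

Take the cycle $C$ and the convex combination in \eqref{eq:witness}, and now write $y^s=(\theta^s,\delta^s)$ for $s=1,\dots,m$, with average $\bar y=\sum_sp_sy^s$. The inequalities are strict and $\Theta$ is a cube, so we may take the $y^s$ rational. By continuity, there are $\tau,\varrho>0$ such that
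\begin{equation}\label{eq:bad}
\|(\theta,\delta)-\bar y\|_2\le\varrho\ \Longrightarrow\ \mu_C(\theta)>\gamma^{\nu_C}(1+\tau)\delta.
\end{equation}
Let $D=\max_s\|y^s-\bar y\|_2$, and fix a rational $\eta\in(0,1)$ with $\eta D^2\le\varrho^2$.

Given a Label Cover instance for this $\eta$, introduce a probability vector $w_u$ on $\Sigma_U$ for each $u\in U$, and a probability vector $w_v$ on $\Sigma_W$ for each $v\in W$. These are extra resources on which no rate depends. For each edge $uv$, impose
\begin{equation}\label{eq:marginal}
w_v(j)=\sum_{i:\,\pi_{uv}(i)=j}w_u(i),\qquad j\in\Sigma_W.
\end{equation}
For each $u\in U$ and each map $\sigma:\Sigma_U\to\{1,\dots,m\}$, create a copy of $C$. Require its exit rates to have a common value $\delta$, and require its resources $\theta$ and this value to satisfy
\begin{equation}\label{eq:copy}
(\theta,\delta)=\sum_{i\in\Sigma_U}w_u(i)\,y^{\sigma(i)}.
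\end{equation}
These linear constraints define $\cP$, and we set $r=1$. The construction has polynomial size because $m$ and the alphabets are fixed.

If a labeling satisfies all edges, take each $w_u$ and $w_v$ to be the point mass at its label. Every copy then receives one of the $y^s$. By \eqref{eq:witness} and \eqref{eq:single}, $R_0\le1$, so the instance is feasible.

Call a point of $\cP$ \emph{concentrated} if every $w_u$ with $u\in U$ has an entry of at least $\eta$. We claim that every $(\gamma,\tau)$-solution is concentrated. Suppose instead that all entries of some $w_u$ are below $\eta$. Choose the values $\sigma(i)$ independently with law $p$. Then
\[
\mathbb E\Big\|\sum_iw_u(i)\big(y^{\sigma(i)}-\bar y\big)\Big\|_2^2\le D^2\sum_iw_u(i)^2\le\eta D^2\le\varrho^2.
\]
So for some $\sigma$, the point \eqref{eq:copy} is within $\varrho$ of $\bar y$. By \eqref{eq:bad}, \eqref{eq:single}, and \eqref{eq:threshold}, that copy has $R_0>\gamma$ even after its exit rates are multiplied by $1+\tau$. This proves the claim.

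Given a concentrated point, label each $u\in U$ by some $i$ with $w_u(i)\ge\eta$, and draw the label of each $v\in W$ from $w_v$. By \eqref{eq:marginal}, every edge is satisfied with probability at least $\eta$. So some labeling satisfies at least an $\eta$ fraction of the edges.

Finally, suppose an algorithm finds $(\gamma,\tau)$-solutions of feasible instances in polynomial time. Run it for that time on our instance, and accept if it returns a concentrated point of $\cP$. This accepts when all edges can be satisfied, and it rejects when every labeling satisfies less than an $\eta$ fraction. This proves statement 2. \hfill$\square$

\end{document}
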